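# Learning FSTs without Paired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-State Transducers (FST) are normally trained on pairs of sequences. Bailly, Carreras and Quattoni showed that they remain identifiable when the alignment inside each pair is hidden. We hide the pairing too: the learner knows only the distribution of the inputs and the distribution of the outputs.

We prove that, over fixed alphabets, almost every hidden Markov source with at least $Cd^5$ states has the following property. Any two $d$-state channels that give the same output distribution differ by a matrix of rank $O(d^2)$. The channels may have unbounded memory, insertions and deletions. If the outputs of one of them grow with the input, the two agree asymptotically on long inputs. Moreover, almost every probabilistic FST is determined exactly. A guarantee for all channels requires $\Omega(d^2)$ source states and, for equal alphabets, a Markov source would need order $\Omega(d)$.

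These results concern identifiability and give no sample bound. When the output alphabet has more than $(|\Sigma|+1)d^2$ letters, where $\Sigma$ is the input alphabet, we also give a polynomial-time spectral algorithm. Given the numbers of states, it recovers almost every probabilistic FST from two unpaired samples, for almost every source with more than $|\Sigma|$ states. Its sample size is polynomial in the dimensions, the inverse accuracy and a condition number.

## 1 Introduction

We consider the problem of learning a transduction when no example of it is available. A *source* draws an input sequence, and an unknown Finite-State Transducer (FST) rewrites it into an output sequence. The learner receives a sample of inputs and an independent sample of outputs. This is the setting of decipherment, and of translation and speech recognition without parallel corpora. A common method is to fix an $n$-gram model of the source and fit the transducer by EM or Bayesian inference [12, 15, 11].

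An FST can be observed at three levels.

```
aligned pair        unaligned pair       unpaired samples
 A C - G T          (ACGT, ATGC)         inputs:  ACGT, TTA, ...
 A - T G C                               outputs: GGAC, CT, ...
```

Building on spectral methods for automata [10, 2], Balle et al. [3] treated the first level. Bailly, Carreras and Quattoni [1] treated the second. They noted that each observable probability is a sum of hidden ones, and proved that such sums determine the model. At the third level each observation is a sum over all alignments and also over all inputs. It is no longer clear that any method can succeed.

The identifiability results that we know for this level concern much simpler channels. Mariooryad et al. [13] treat a Markov source and a memoryless, synchronous channel that is binary or a permutation. They suggest that, more generally, the source should have longer correlations than the channel can produce. Wang et al. [18] and Yang et al. [20] assume a known segmentation and a channel acting position by position. Goldwasser et al. [6] show, in randomized models of language, that a sufficiently complex language can be translated without supervision. Their main results concern finite families of one-to-one translators. FST form a continuous family of noisy channels, with hidden states and hidden alignments.

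Our main result is that one generic hidden Markov source of polynomial size separates all $d$-state channels at once, up to a difference of finite rank. Some ambiguity of this kind is unavoidable. It vanishes on long inputs when outputs grow with inputs, and it is absent for almost every probabilistic FST. The result is not a mere count of parameters. A Markov source of order $k$ has exponentially many parameters, yet it cannot separate channels with $O(k)$ states. Our second result is a spectral algorithm for large output alphabets. It recovers the FST up to a change of basis, and hence the law of its hidden alignments, without seeing any pair.

Section 2 fixes notation. Section 3 states the identifiability theorem and the lower bounds. Section 4 gives the algorithm, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Finite-State Transducers

Let $\Sigma$ and $\Gamma$ be the input and output alphabets, each with at least two letters. We write $*$ for the empty symbol, $\varepsilon$ for the empty string and $\mathbf 1$ for the all-ones column. Put $\Sigma_*=\Sigma\cup\{*\}$ and $\Delta=(|\Sigma|+1)(|\Gamma|+1)$.

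**Definition 1.** An *FST with $d$ states* consists of a row $\alpha\in\mathbb R^d$, a column $\beta\in\mathbb R^d$, and real $d\times d$ matrices $M^x_y$ for $x\in\Sigma_*$ and $y\in\Gamma\cup\{*\}$, with $M^*_*=0$. It computes
$$f(s,t)=\sum \alpha M^{x_1}_{y_1}\cdots M^{x_k}_{y_k}\beta .$$
The sum is over all sequences such that erasing $*$ turns $x_1\cdots x_k$ into $s$ and $y_1\cdots y_k$ into $t$.

**Definition 2.** A *$d$-state channel* is a function $f$, computed by an FST with at most $d$ states, such that $f(s,\cdot)$ is a probability distribution for each $s$. The weights may be negative.

**Definition 3.** An FST is *probabilistic* if its weights are nonnegative, $\beta>0$, $\alpha\mathbf 1=1$, and
$$\Big(I-\sum_{y\in\Gamma}M^*_y\Big)\mathbf 1=\beta=\Big(M^x_*+\sum_{y\in\Gamma}M^x_y\Big)\mathbf 1\qquad\text{for all }x\in\Sigma. \tag{1}$$

In state $i$ such a machine inserts a letter with probability $1-\beta_i$. Otherwise it reads the next input letter, or stops if there is none. It therefore computes a channel. "Almost every" always refers to Lebesgue measure on the affine space defined by the normalization constraints.

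### 2.2 Sources

**Definition 4.** An *$n$-state source* is a hidden Markov model $(a,T,O)$. Here $a$ is a positive probability row, $T$ is a positive $n\times n$ matrix with $b=(I-T)\mathbf 1>0$, and $O$ is a stochastic $n\times|\Sigma|$ matrix. With $A_x=\operatorname{diag}(O_{1x},\dots,O_{nx})\,T$ and $A_s=A_{s_1}\cdots A_{s_k}$, its distribution is
$$q(s)=aA_sb .$$
The *output distribution* of a channel $f$ is $g_f(t)=\sum_s q(s)f(s,t)$.

The learner observes only $q$ and $g_f$.

**Definition 5.** The *spread* of $O$ is the least number of nonzero entries of $Oc$, over nonzero $c\in\mathbb R^\Sigma$.

For $n\ge|\Sigma|$, almost every $O$ has spread $n-|\Sigma|+1$. If every state emits a fixed letter, the spread is the least number of states assigned to one letter.

### 2.3 Hankel Matrices

A weighted automaton (WA) $(\gamma,B_y,\omega)$ computes $g(t)=\gamma B_{t_1}\cdots B_{t_k}\omega$. We use the following classical facts [4, 10, 2].

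**Proposition 1.** *A WA is minimal if and only if both its rows $\gamma B_t$ and its columns $B_t\omega$ span the state space. Two minimal WA for the same function are similar. Suppose that they have $r$ states. Let $H(u,v)=g(uv)$ and $H_y(u,v)=g(uyv)$, for $|u|,|v|<r$. Then $H$ has rank $r$. If the columns of $V$ are an orthonormal basis of its row space, a minimal WA is given by*
$$\gamma=H(\varepsilon,\cdot)V,\qquad B_y=(HV)^+H_yV,\qquad \omega=(HV)^+H(\cdot,\varepsilon).$$

## 3 Identifying FST from Unpaired Data

No source determines every channel exactly.

**Example 1.** Let $f$ write one fair bit for each input letter. For distinct letters $x,x'$ put
$$f'(s,t)=f(s,t)+\tfrac12\big(q(x')[s=x]-q(x)[s=x']\big)\big([t=0]-[t=1]\big).$$
This is a 3-state channel, and $g_{f'}=g_f$. As a matrix indexed by $\Sigma^*\times\Gamma^*$, the difference $f'-f$ has rank one.

For a rich enough source, differences of finite rank are the only obstruction. The next condition excludes them too.

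**Definition 6.** An FST is *nondegenerate* if there are $x\in\Sigma$ and $y\in\Gamma$ such that:

- the one-letter WA $(\alpha,M^x_*,\beta)$ is minimal;
- the polynomials $\det(\lambda I-M^x_*)$ and $\det(\lambda M^*_y+M^x_y)$ have no common complex root.

**Theorem 1.** *Let $O$ have spread at least $32\Delta d^5$. For almost every $(a,T)$, the following hold simultaneously for all $d$-state channels $f,f'$ with $g_f=g_{f'}$.*

*(i) The matrix $f-f'$ has rank at most $3\Delta d^2$.*

*(ii) There is a finite set $Z\subset\Gamma^*$, depending on $f$ and $f'$, such that for every input $s$*
$$\|f(s,\cdot)-f'(s,\cdot)\|_1\le 4\sum_{t\in Z}f(s,t).$$

*(iii) If $f$ is computed by a nondegenerate FST with exactly $d$ states, then $f'=f$.*

*Moreover, almost every probabilistic FST is nondegenerate.*

*Proof.* See Sections 6.1 and 6.2. ∎

In particular, the theorem applies to almost every source with $n\ge32\Delta d^5+|\Sigma|$ states. The source is chosen first, so both channels may depend on it.

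Part (ii) says that $f'$ translates $s$ correctly whenever the true translation of $s$ is likely to be long. For instance, let $f$ be probabilistic with $M^x_*\mathbf 1\le(1-\theta)\mathbf 1$ for all $x$ and some $\theta>0$. Each input letter then yields some output with probability at least $\theta$, whatever the past. So the error in (ii) is exponentially small in $|s|$.

The theorem also describes the limit of distribution matching. Take a compact set of $d$-state probabilistic FST that contains the target. Minimize $\|\hat g-\sum_s\hat q(s)f'(s,\cdot)\|_1$ over this set, where $\hat q$ and $\hat g$ are the empirical distributions. These converge in $\ell_1$ almost surely, and each $g_{f'}(t)$ is continuous in the weights. Hence every limit point of the minimizers has output distribution $g_f$, and Theorem 1 applies to it.

### 3.1 Lower Bounds on the Source

The size of the source must grow polynomially with $d$.

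**Proposition 2.** *If $n\le d^2/(25|\Sigma|^2)$, then for every $n$-state source there are $d$-state channels with $g_f=g_{f'}$ for which both (i) and (ii) fail.*

Without hidden states, the number of contexts must be exponential in $d$. Call $q$ *Markov of order $k$* if the probability of the next letter, or of stopping, depends only on the last $k$ letters.

**Proposition 3.** *Let $\Gamma=\Sigma$ and $d\ge15(k+1)$. There is a length-preserving bijection of $\Sigma^*$ that is a $d$-state channel and preserves every Markov distribution of order $k$. Both (i) and (ii) fail for this channel and the identity channel.*

*Proof.* See Section 6.3 for both propositions. ∎

## 4 FST Learning by Spectral Factorization

The output distribution is computed by a WA whose state space is the tensor product of those of the source and the channel. Proposition 1 finds this WA in an unknown basis. It remains to separate the two factors.

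Put $A_*=I$ and $\mathcal A=\operatorname{span}\{A_x:x\in\Sigma_*\}$. Define
$$J=I-\sum_{x\in\Sigma}A_x,\qquad \bar a=aJ^{-1},\qquad X_x=A_xJ^{-1},\qquad \mathcal X=\mathcal AJ^{-1}.$$
Note that $I\in\mathcal X$ and $\bar ab=1$.

**Definition 7.** A source is *regular* if:

- **(S1)** the WA $(a,A_x,b)$ is minimal;
- **(S2)** the vectors $X_xb$, $x\in\Sigma_*$, are linearly independent;
- **(S3)** only scalar matrices $X$ satisfy $X\mathcal A\subset\mathcal A$ or $\mathcal AX\subset\mathcal A$;
- **(S4)** the form $\operatorname{tr}(XX')$ is nondegenerate on $\mathcal X$, and $I,\Phi(I),\dots,\Phi^{|\Sigma|}(I)$ is a basis of $\mathcal X$, where $\Phi:\mathcal X\to\mathcal X$ is defined by $\operatorname{tr}(\Phi(X)X')=\bar aXX'b$.

**Definition 8.** An FST has *full emission rank* if the tuples $(M^x_y)_{x\in\Sigma_*}$, for $y\in\Gamma$, span $(\mathbb R^{d\times d})^{|\Sigma|+1}$.

This is an analogue, for transitions, of the rank condition on emissions in [10].

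**Algorithm.** The inputs are $n$, $d$, and the distributions $q$ and $g_f$.

1. Apply Proposition 1 to $q$. From the resulting WA compute the numbers $c_{xk}$ with $X_x=\sum_kc_{xk}\Phi^k(I)$. Apply Proposition 1 to $g_f$, with $r=nd$, to get $(\gamma,B_y,\omega)$.
2. Compute $\mathcal B=\operatorname{span}\{B_y\}$, $\ \mathcal L=\{X:X\mathcal B\subset\mathcal B\}$ and $\mathcal R=\{X:\mathcal BX\subset\mathcal B\}$.
3. Put $\omega'=(I-\sum_yB_y)^{-1}\omega$. Let the columns of $P$ and $P'$ be orthonormal bases of $\mathcal L\omega$ and $\mathcal R\omega'$. Solve $B_0P'=P$ for $B_0\in\mathcal B$. Put $\gamma'=\gamma B_0^{-1}$. Let $\omega_0$ be the shortest vector of $\mathcal L\omega$ with $\gamma'\omega_0=1$.
4. Let $\mathcal C$ consist of the elements of $\mathcal BB_0^{-1}$ that commute with $\mathcal L$. Define $\Phi':\mathcal C\to\mathcal C$ by $\operatorname{tr}(\Phi'(C)C')=d\,\gamma'CC'\omega_0$. Put $C_x=\sum_kc_{xk}\Phi'^k(I)$.
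5. Solve for $\Lambda_0,\Lambda^x_y\in\mathcal L$ the linear equations
$$B_yB_0^{-1}=\sum_{x\in\Sigma_*}C_x\Lambda^x_y\quad(y\in\Gamma),\qquad B_0^{-1}=C_*\Lambda_0-\sum_{x\in\Sigma}C_x\Lambda^x_* .$$
6. Return $\hat\alpha=\gamma'\Lambda_0^{-1}P$, $\ \hat M^x_y=P^\top\Lambda^x_y\Lambda_0^{-1}P$ and $\hat\beta=P^\top\omega$.

Step 2 uses a known device: the matrices that preserve a matrix space reveal its tensor structure (compare [5]).

### 4.1 Theoretical Properties

Besides sums and products, the algorithm only takes pseudo-inverses and orthonormal bases of ranges and kernels. The rank of each matrix so treated is determined by $n$, $d$ and $|\Sigma|$. On samples, we use the empirical distributions and truncate the SVD of each such matrix to that rank.

The *condition number* $\kappa$ refers to runs on the exact distributions. It is the supremum, over these runs, of the norms of the matrices formed and of the inverses of the singular values retained.

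**Theorem 2.** *Let the source be regular with $n$ states. Let the target be a probabilistic FST with $d$ states and full emission rank.*

*(i) On the exact distributions, the algorithm returns an FST similar to the target.*

*(ii) The number $\kappa$ is finite, and there is an absolute constant $c$ with the following property. Let $\epsilon,\delta\in(0,1)$. Given $N\ge(2\kappa nd|\Gamma|)^c\epsilon^{-2}\log(2/\delta)$ i.i.d. inputs and $N$ i.i.d. outputs, with probability at least $1-\delta$ the returned weights are within $\epsilon$ of those of an FST similar to the target. The algorithm uses a number of arithmetic operations and SVDs polynomial in $N,n,d,|\Gamma|$, on matrices of polynomial size.*

**Proposition 4.** *If $n>|\Sigma|$, almost every source is regular. If $|\Gamma|>(|\Sigma|+1)d^2$, almost every probabilistic FST has full emission rank.*

*Proof.* See Sections 6.4 and 6.5. ∎

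## 5 Conclusion

We have shown that pairs are not needed to identify a finite-state channel, up to finite rank, when the source is a generic hidden Markov model of polynomial size. Markov sources need exponentially many contexts for the same guarantee. Under rank conditions, the channel can be computed by linear algebra.

Three questions remain open. The number of source states needed lies between the orders $d^2$ and $d^5$. We have no efficient algorithm for small output alphabets. Finally, we have not bounded $\kappa$ for natural random models.

## 6 Appendix

### 6.1 Proof of Theorem 1, Parts (i) and (ii)

A model with $K$ parameters cannot satisfy more than $K$ independent generic conditions. This principle is classical for independent experiments [9, 16]. Here there is only one experiment, and we must show that it imposes many independent conditions.

Let $m$ be the spread of $O$. Let $\mathbb K$ be the countable field generated by the entries of $O$. Transcendence degrees are over $\mathbb K$ unless stated otherwise.

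**Lemma 1.** *For almost every $(a,T)$, a positive multiple of $q$ is given by the formula of Definition 4, with the same $O$, at a positive triple $(a',T',b')$ whose entries are algebraically independent over $\mathbb K$. The spectral radius of $T'$ is less than 1.*

*Proof.* For $v\in\mathbb R^n_{>0}$, $\Lambda=\operatorname{diag}(v)$ and $c>0$, put
$$(a',T',b')=(ca\Lambda^{-1},\ \Lambda T\Lambda^{-1},\ \Lambda b).$$
This triple computes $cq$. The map $(a,T,v,c)\mapsto(a',T',b')$ is a diffeomorphism onto the open set of positive triples with spectral radius less than 1. Its inverse is determined by $v=(I-T')^{-1}b'$ and $c=a'v$. The algebraically dependent triples lie in countably many hypersurfaces. Fubini's theorem gives the claim. ∎

For the rest of this subsection we use this triple and drop the primes.

Identify functions $\Sigma^*\to\mathbb R$ with elements of the noncommutative power series ring $R=\mathbb R\langle\langle\Sigma\rangle\rangle$. Put $(\partial_x\varphi)(s)=\varphi(sx)$. A finite-dimensional real subspace of $R$ is *stable* if it is closed under all $\partial_x$. It is *defined over* a field $\mathbb F\subset\mathbb R$ if it is spanned by $\mathbb F$-valued functions. In a basis of such functions, every $\mathbb F$-valued element has coordinates in $\mathbb F$. Intersections of spaces defined over $\mathbb F$ are defined over $\mathbb F$.

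For bounded $\varphi$, define the row vector
$$\operatorname{ev}(\varphi)=\sum_s\varphi(s)\,aA_s .$$
The sum converges absolutely, because $\sum_xA_x=T$.

**Lemma 2.** *Let $\mathbb F\supset\mathbb K$ have transcendence degree at most $\tau$. Let $\mathcal Q$ be a stable space of bounded functions, of dimension $\ell$, defined over $\mathbb F$. If the kernel $\mathcal N$ of $\operatorname{ev}$ on $\mathcal Q$ has dimension $\nu\ge1$, then $m\le\tau+\nu\ell$.*

*Proof.* Use coordinates in an $\mathbb F$-valued basis of $\mathcal Q$. Adjoin to $\mathbb F$ the coordinates of a basis of $\mathcal N$. The resulting field $\mathbb F'$ has transcendence degree at most $\tau+\nu\ell$.

Put $\partial_{(i)}=\sum_xO_{ix}\partial_x$. Define linear forms on $\mathcal Q$ by
$$\xi_i(\varphi)=\operatorname{ev}(\varphi)_i,\qquad \eta_0(\varphi)=\varphi(\varepsilon),\qquad \eta_i=\xi_i\circ\partial_{(i)}\qquad(1\le i\le n).$$
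Splitting off the last letter in the definition of $\operatorname{ev}$ gives
$$\xi_j=a_j\eta_0+\sum_{i=1}^nT_{ij}\eta_i\qquad(1\le j\le n). \tag{2}$$
The $\xi_j$ span $\mathcal N^\perp$, which has dimension $r=\ell-\nu$. By (2), the span of $\eta_0,\dots,\eta_n$ contains $\mathcal N^\perp$. Let $e\ge r$ be its dimension.

Let $\mathbb E$ be generated over $\mathbb F'$ by the coordinates of the $\xi_i$, and let $\chi$ be its transcendence degree over $\mathbb F'$. All $\eta_i$ have coordinates in $\mathbb E$. For each $j$, equation (2) is a linear system of rank $e$ over $\mathbb E$ in the $n+1$ numbers $a_j,T_{1j},\dots,T_{nj}$. Since all $n(n+1)$ of these numbers are algebraically independent,
$$n(n+1)\le\tau+\nu\ell+\chi+n(n+1-e).$$
That is,
$$en-\chi\le\tau+\nu\ell. \tag{3}$$

Suppose that $e>r$. Each $\xi_i$ lies in $\mathcal N^\perp$, which has a basis over $\mathbb F'$. So $\chi\le rn$, and (3) gives $m\le n\le\tau+\nu\ell$.

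Suppose that $e=r$. Then all $\eta_i$ vanish on $\mathcal N$. In particular, all elements of $\mathcal N$ vanish at $\varepsilon$. If $\mathcal N$ were stable they would vanish everywhere, so $\mathcal N$ is not stable. Hence
$$\Big\{o\in\mathbb R^\Sigma:\ \Big(\sum_xo_x\partial_x\Big)\mathcal N\subset\mathcal N\Big\}$$
is a proper subspace. By the definition of the spread, at least $m$ rows of $O$ lie outside it. For each such row $i$, the form $\xi_i$ vanishes on $\mathcal N+\partial_{(i)}\mathcal N$. This space is defined over $\mathbb F'$ and has dimension at least $\nu+1$, so $\xi_i$ contributes at most $r-1$ to $\chi$. Thus $\chi\le rn-m$, and (3) gives the claim. ∎

Now fix channels with $g_f=g_{f'}$. Put
$$h=f-f',\qquad h_t=h(\cdot,t),\qquad D=2d,\qquad K=3\Delta d^2 .$$
Each $h_t$ is bounded and satisfies $\operatorname{ev}(h_t)\,b=0$. The direct sum of the two FST, with one sign changed, is an FST $(\alpha,M^x_y,\beta)$ with $D$ states that computes $h$. The two FST have at most $2((\Delta-1)d^2+2d)\le K$ weights in total. So the field $\mathbb F$ that they generate over $\mathbb K$ has transcendence degree at most $K$.

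Define matrices and rows over $R$ by
$$W=\sum_{x\in\Sigma}xM^x_*,\qquad G_y=\Big(M^*_y+\sum_{x\in\Sigma}xM^x_y\Big)(I-W)^{-1},\qquad v_t=\alpha(I-W)^{-1}G_t,$$
where $G_t=G_{t_1}\cdots G_{t_k}$. Grouping the steps of an alignment by output letters shows that $h_t=v_t\beta$.

**Lemma 3.** *The entries of $v_\varepsilon$ span a stable space. If a stable space contains the entries of a row $v$, it remains stable after adding the entries of $v'=vG_y$.*

*Proof.* From $v_\varepsilon=\alpha+v_\varepsilon W$ we get $\partial_xv_\varepsilon=v_\varepsilon M^x_*$. From $v'=v(M^*_y+\sum_xxM^x_y)+v'W$ we get
$$\partial_xv'=(\partial_xv)M^*_y+vM^x_y+v'M^x_* .\qquad∎$$

It follows that $h_t$ lies in a stable space defined over $\mathbb F$. It is therefore computed by a WA over $\mathbb F$, whose matrices are those of the $\partial_x$.

**Lemma 4.** *The vectors $\operatorname{ev}(h_t)$, $t\in\Gamma^*$, span a space of dimension at most $K$.*

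*Proof.* The entries of $\sum_sz^{|s|}h_t(s)aA_s$ are rational functions of $z$ over $\mathbb F(a,T)$. Their radius of convergence exceeds 1. So $\operatorname{ev}(h_t)$, their value at $z=1$, has entries in $\mathbb F(a,T)$.

If the span has dimension $k$, then $b$ satisfies $k$ independent linear equations over this field. Algebraic independence of $(a,T,b)$ gives $n(n+2)\le K+n(n+1)+(n-k)$, so $k\le K$. ∎

The next lemma finds many independent $h_t$ inside a small stable space. Its use of a skew field comes from work on the equivalence of multitape automata [7, 19].

**Lemma 5.** *Suppose that the $h_t$ span a space of dimension greater than $K$. There are a prefix-closed set $U$ with $|U|\le KD+1$, strings $t_0,\dots,t_K\in U$, and a string $w$ with $|w|<D$, such that $h_{t_0w},\dots,h_{t_Kw}$ are linearly independent.*

*Proof.* The ring $R$ embeds in a skew field, by the Malcev–Neumann construction [14]. Over that skew field, let $\mathcal W_k$ be the right span of the columns $G_w\beta$ with $|w|\le k$. We have $\mathcal W_0\neq0$ and $\mathcal W_{k+1}=\mathcal W_0+\sum_yG_y\mathcal W_k$. So the chain is constant from $k=D-1$ on. Choose a basis $\{G_w\beta:w\in V\}$ of $\mathcal W_{D-1}$, with $|V|\le D$ and all $|w|<D$. The real vector space
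$$\mathcal Z=\{v\in R^{1\times D}:vG_w\beta=0\text{ for all }w\in\Gamma^*\}$$
is then the kernel of $v\mapsto(vG_w\beta)_{w\in V}$. Also $\mathcal ZG_y\subset\mathcal Z$.

Since $h\ne0$, we have $v_\varepsilon\notin\mathcal Z$. Start with $U=\{\varepsilon\}$. Add a string $ty$, with $t\in U$, whenever $v_{ty}\notin\mathcal Z+\operatorname{span}_{\mathbb R}\{v_u:u\in U\}$. Stop when this is impossible or when $|U|=KD+1$.

In the first case, this sum is invariant under every $G_y$, so it contains every $v_t$. The $h_u$ with $u\in U$ then span all the $h_t$, and we take $w=\varepsilon$.

In the second case, $v\mapsto(vG_w\beta)_{w\in V}$ is injective on the span of the $v_u$, which has dimension $KD+1$. One of its at most $D$ components has rank greater than $K$. Since $v_uG_w\beta=h_{uw}$, that component gives $w$. ∎

#### 6.1.1 Proof of Part (i)

Suppose that $h$ has rank greater than $K$, and apply Lemma 5. By Lemma 4 there is a combination
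$$\varphi=\sum_{i=0}^Kc_ih_{t_iw}\ne0\qquad\text{with}\qquad\operatorname{ev}(\varphi)=0 .$$
Scale it so that one $c_i$ equals 1. Then $\mathbb F_1=\mathbb F(c_0,\dots,c_K)$ has transcendence degree at most $2K$.

Build a chain $0=\mathcal S_0\subset\mathcal S_1\subset\cdots$ by adding the entries of one row at a time. First add the rows $v_u$, $u\in U$, in order of length. Then add the rows $(\sum_ic_iv_{t_i})G_{w'}$, for the nonempty prefixes $w'$ of $w$, in order of length.

Each space is stable by Lemma 3, and is defined over $\mathbb F_1$. Each step adds at most $D$ dimensions, and there are at most $(K+1)D$ steps. The last space contains $\varphi$.

Let $\mathcal Q$ be the smallest stable space containing $\varphi$. It is spanned by the functions $s\mapsto\varphi(su)$, $u\in\Sigma^*$. So it is defined over $\mathbb F_1$, and its elements are bounded. Take the first $j$ for which $\operatorname{ev}$ is not injective on $\mathcal Q\cap\mathcal S_j$. On this space the kernel has dimension between 1 and $D$. Lemma 2 gives
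$$m\le2K+D\cdot(K+1)D^2=6\Delta d^2+24\Delta d^5+8d^3<32\Delta d^5,$$
a contradiction. ∎

#### 6.1.2 Proof of Part (ii)

By (i), the rows $h(s,\cdot)$ span a finite-dimensional subspace of $\ell_1(\Gamma^*)$. Its unit sphere is compact. So there is a finite set $Z$ outside which every element of the subspace has at most a quarter of its $\ell_1$ norm.

The row $h(s,\cdot)$ sums to zero, so its positive part has mass $\frac12\|h(s,\cdot)\|_1$. At least $\frac14\|h(s,\cdot)\|_1$ of this mass lies in $Z$. Finally, the positive part is at most $f(s,\cdot)$, because $f'\ge0$. ∎

### 6.2 Proof of Theorem 1, Part (iii)

Let $(\alpha,M^x_y,\beta)$ now denote the nondegenerate FST for $f$. Let $x_0,y_0$ be the letters of Definition 6. We extend functions of the input linearly to polynomials.

By (i), the $h_t$ are spanned by finitely many functions computed by WA. Let $p$ be the product of the characteristic polynomials of their matrices for the letter $x_0$. By the Cayley–Hamilton theorem,
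$$h(u\,p(x_0)\,v,\ t)=0\qquad\text{for all }u,v,t. \tag{4}$$

Fix $e\ge1$. For a tuple $Y=(Y_y)_{y\in\Gamma}$ of small real $e\times e$ matrices, put
$$P(Y)=I-\sum_yM^*_y\otimes Y_y,\qquad Q_x(Y)=M^x_*\otimes I+\sum_yM^x_y\otimes Y_y,\qquad R_x=P(Y)^{-1}Q_x(Y).$$
Then
$$f_Y(s):=\sum_tf(s,t)Y_t=(\alpha\otimes I)\,R_s\,P(Y)^{-1}(\beta\otimes I).$$
Define $f'_Y$ in the same way. Let $\mathcal H(f_Y)$ be the span of the rows of the matrix functions $v\mapsto f_Y(uv)$, for $u\in\Sigma^*$. The formula shows that $\mathcal H(f_Y)$ and $\mathcal H(f'_Y)$ have dimension at most $de$. By the first condition of Definition 6, $\mathcal H(f_Y)$ has dimension exactly $de$ at $Y=0$, and hence near $0$.

For each $\lambda\in\mathbb C$, the polynomial $Y\mapsto\det(\lambda P(Y)-Q_{x_0}(Y))$ is nonzero. Indeed, take $Y_{y_0}=zI$ and all other matrices zero. Its value is then
$$\det\big(\lambda I-M^{x_0}_*-z(\lambda M^*_{y_0}+M^{x_0}_{y_0})\big)^e .$$
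By the second condition of Definition 6, the coefficient of $z^0$ or of $z^{de}$ is nonzero. Applying this to the roots of $p$, we see that $p(R_{x_0})$ is invertible for a dense set of small $Y$.

For such $Y$, choose a multiple $\pi$ of $p$ with $\pi(R_{x_0})=I$. By (4),
$$f'_Y(u\,\pi(x_0)\,v)=f_Y(u\,\pi(x_0)\,v)=f_Y(uv). \tag{5}$$
Thus $\mathcal H(f_Y)\subset\mathcal H(f'_Y)$, and the dimensions force equality. Every $\psi\in\mathcal H(f_Y)$ satisfies $\psi(\pi(x_0)v)=\psi(v)$. This therefore holds for the rows of $f'_Y$, and (5) gives
$$f'_Y(v)=f'_Y(\pi(x_0)v)=f_Y(v).$$
By continuity, $f'_Y=f_Y$ for all small $Y$.

Given $t$, take $e=|t|+1$ and $Y_y=z\sum_{i:t_i=y}E_{i,i+1}$, where the $E_{ij}$ are matrix units and $z\neq0$ is small. The $(1,e)$ entry of $f_Y(s)$ is $z^{|t|}f(s,t)$. Hence $f'=f$.

It remains to show that almost every probabilistic FST is nondegenerate. Probabilistic FST have nonempty interior in the affine space defined by $\alpha\mathbf 1=1$ and (1). For fixed $x_0,y_0$, nondegeneracy is the nonvanishing of a Hankel determinant and a resultant. So one nondegenerate point of this affine space suffices.

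Take $\alpha=\mathbf 1^\top/d$, $\beta=\mathbf 1$, $M^*_{y_0}=0$ and $M^{x_0}_{y_0}=I$. Let $M^{x_0}_*$ be diagonal with distinct entries. Use the matrices of another output letter to satisfy (1). ∎

### 6.3 Proof of Propositions 2 and 3

*Proposition 2.* Let $k$ be least with $|\Sigma|^{2k}>n$, so that $|\Sigma|^k\le|\Sigma|\sqrt n$. There is a linear relation
$$\sum_{|u|=2k}\varphi(u)\,aA_u=0,\qquad\max_u|\varphi(u)|=1 .$$
Both channels write $\varepsilon$ on inputs shorter than $2k$. On input $us$ with $|u|=2k$, both write $c\,0^{|s|}$, where $c$ is a random bit. For $f$ the bit is fair. For $f'$ it equals 0 with probability $(1+\varphi(u))/2$. The relation gives $g_f=g_{f'}$.

If $|\varphi(u)|=1$, the two channels are at $\ell_1$ distance 1 on every input $us$, and the output has length $|s|+1$. So their difference has infinite rank, and (ii) fails.

The channel $f$ needs at most $2k+1$ states. For $f'-f$, an FST stores the first $k$ letters in a prefix tree. On the next letter it guesses the remaining $k-1$ letters of $u$, and writes $c$ with weight $(-1)^c\varphi(u)/2$. It checks the guess in a suffix tree, whose last state writes 0 for each further letter. This takes at most $3|\Sigma|^k$ states. The total is at most $5|\Sigma|^k\le d$. ∎

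*Proposition 3.* We adapt the marker method of symbolic dynamics [8]. For two letters $0,1$, put
$$u=0^k\,(10^k)(110^k),\qquad u'=0^k\,(110^k)(10^k).$$
Both have length $\ell=3k+3$. Each bracket begins and ends in the context $0^k$. So replacing an occurrence of $u$ by $u'$ does not change the probability of a string, under any Markov distribution of order $k$.

Cut the input into consecutive blocks of length $\ell$. Exchange the blocks $u$ and $u'$, and copy everything else. This bijection preserves all such distributions.

To compute it, take a cycle of $\ell$ copying states, all with final weight 1. At its initial state attach four cycles labelled $(u,u')$, $(u',u)$, $(u,u)$ and $(u',u')$, with weights $1,1,-1,-1$ and no further final states. This uses at most $5\ell$ states. The bijection preserves length and moves every string that begins with $u$. So (i) and (ii) fail. ∎

### 6.4 Proof of Theorem 2

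Put
$$L=I-\sum_{x\in\Sigma}A_x\otimes M^x_*,\qquad N_y=\sum_{x\in\Sigma_*}A_x\otimes M^x_y .$$
Equation (1) gives
$$\Big(L-\sum_yN_y\Big)(\mathbf 1\otimes\mathbf 1)=b\otimes\beta>0. \tag{6}$$
So $I-L+\sum_yN_y$ is nonnegative, with row sums less than 1. Hence $L$ and $L-\sum_yN_y$ are invertible. Summing over inputs and alignments,
$$g_f(t)=(a\otimes\alpha)L^{-1}\,(N_{t_1}L^{-1})\cdots(N_{t_k}L^{-1})\,(b\otimes\beta). \tag{7}$$
By full emission rank, the $N_y$ span $\mathcal M=\mathcal A\otimes\mathbb R^{d\times d}$. This space contains $I$ and $L$.

**Lemma 6.** *The WA in (7) is minimal.*

*Proof.* The span $\mathcal U$ of its forward rows satisfies $\mathcal U\mathcal ML^{-1}\subset\mathcal U$. Since $I\in\mathcal M$, we get $\mathcal UL=\mathcal U$. Therefore $\mathcal U\mathcal M\subset\mathcal U$ and $a\otimes\alpha\in\mathcal U$. So $\mathcal U$ contains $aA_s\otimes\alpha Q$ for every string $s$ and matrix $Q$. By (S1), it is the whole space. The argument for the columns is the same, starting from $b\otimes\beta$. ∎

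#### 6.4.1 Proof of Part (i)

*Step 1.* The numbers $c_{xk}$ do not change under similarity, so by (S1) they are computed correctly. By Lemma 6 there is an invertible $S$ such that, with $S'=L^{-1}S^{-1}$,
$$B_y=SN_yS',\qquad I=SLS',\qquad\gamma=(a\otimes\alpha)S',\qquad\omega=S(b\otimes\beta).$$

*Step 2.* We have $\mathcal B=S\mathcal MS'$. Suppose that $X=\sum X_{ij}\otimes E_{ij}$ satisfies $X\mathcal M\subset\mathcal M$. Multiplying by $\mathcal A\otimes I$ shows that $X_{ij}\mathcal A\subset\mathcal A$, so each $X_{ij}$ is scalar by (S3). The same argument applies on the right. Thus
$$\mathcal L=S(I\otimes\mathbb R^{d\times d})S^{-1},\qquad\mathcal R=S'^{-1}(I\otimes\mathbb R^{d\times d})S'.$$

*Step 3.* By (6), $\omega'=S'^{-1}(\mathbf 1\otimes\mathbf 1)$. So $P=S(b\otimes Q_1)$ and $P'=S'^{-1}(\mathbf 1\otimes Q_2)$, with $Q_1,Q_2$ invertible. For $B_0=S(\sum_xA_x\otimes F_x)S'$, the equation $B_0P'=P$ reads
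$$\sum_{x\in\Sigma_*}A_x\mathbf 1\otimes F_xQ_2=J\mathbf 1\otimes Q_1 .$$
The vectors $A_x\mathbf 1=X_xb$ are independent by (S2). So the unique solution is $B_0=S(J\otimes Q)S'$, with $Q=Q_1Q_2^{-1}$. It follows that $\gamma'=(\bar a\otimes\alpha Q^{-1})S^{-1}$. Also $\omega_0=S(b\otimes z)$, for some $z$ with $\alpha Q^{-1}z=1$.

*Step 4.* We have $\mathcal BB_0^{-1}=S(\mathcal X\otimes\mathbb R^{d\times d})S^{-1}$, and hence $\mathcal C=S(\mathcal X\otimes I)S^{-1}$. If $C,C'$ correspond to $X,X'$, then
$$\operatorname{tr}(CC')=d\operatorname{tr}(XX'),\qquad\gamma'CC'\omega_0=\bar aXX'b .$$
So $\Phi'$ corresponds to $\Phi$, and $C_x=S(X_x\otimes I)S^{-1}$.

*Step 5.* The left-hand sides are $SN_y(J^{-1}\otimes Q^{-1})S^{-1}$ and $SL(J^{-1}\otimes Q^{-1})S^{-1}$. Since the $X_x$ are independent, the unique solution is
$$\Lambda^x_y=S(I\otimes M^x_yQ^{-1})S^{-1},\qquad\Lambda_0=S(I\otimes Q^{-1})S^{-1}.$$

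*Step 6.* Using $P^\top P=I$, we get $\hat\alpha=\alpha Q_1$, $\ \hat M^x_y=Q_1^{-1}M^x_yQ_1$ and $\hat\beta=Q_1^{-1}\beta$. ∎

#### 6.4.2 Proof of Part (ii)

Store every subspace as an orthonormal basis. The proof of (i) holds for all choices of bases, and it fixes all ranks. The spaces $\mathcal B,\mathcal L,\mathcal R,\mathcal C$ have dimensions $(|\Sigma|+1)d^2$, $d^2$, $d^2$ and $|\Sigma|+1$. The spaces $\mathcal L\omega$ and $\mathcal R\omega'$ have dimension $d$. The equation for $\omega_0$ has rank one, and the other inhomogeneous systems have unique solutions.

Pseudo-inverses and orthogonal projections are continuous on matrices of fixed rank. By induction on the operations, the set of exact runs is therefore compact, and $\kappa$ is finite.

We use the following standard perturbation bounds [17]. Let $Y$ have rank $r$ and least nonzero singular value $\sigma$. Let $\|\hat Y-Y\|\le\eta\le\sigma/4$, and let $\hat Y_r$ be the rank-$r$ truncation of $\hat Y$. Then $\|\hat Y_r^+-Y^+\|=O(\eta/\sigma^2)$. Moreover, each orthonormal basis of the range or kernel of $\hat Y_r$ is within $O(\eta/\sigma)$ of some such basis for $Y$.

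Put $\mu=2\kappa nd|\Gamma|$, and note that $|\Sigma|<|\Gamma|$. Apart from the powers of $\Phi$ and $\Phi'$, the algorithm has a constant number of rounds of matrix operations. Follow an empirical run, and at each round choose the exact bases closest to the empirical ones. While the error is below a suitable $\mu^{-O(1)}$, each round multiplies it by at most $\mu^{O(1)}$. The same holds for the powers, by induction on $k\le|\Sigma|$ in
$$\hat\Phi^k-\Phi^k=\sum_{j<k}\hat\Phi^j(\hat\Phi-\Phi)\Phi^{k-1-j},$$
because the exact powers are formed by the algorithm and so have norm at most $\kappa$. Hence an error of $\epsilon\mu^{-O(1)}$ in the Hankel matrices leaves the output within $\epsilon$ of that of some exact run.

An empirical distribution is within $(1+\sqrt{2\log(2/\delta)})/\sqrt N$ of the true one in $\ell_2$, with probability at least $1-\delta/2$. This follows from McDiarmid's inequality, as in [1, Lemma 9]. Each string occurs at most $2nd$ times in a Hankel block, so the Frobenius error is at most $\sqrt{2nd}$ times larger. A union bound over the two samples gives the stated $N$.

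Finally, each empirical block has at most $2ndN$ nonzero rows and columns, and only these are stored. All later linear systems have size polynomial in $n,d,|\Gamma|$. ∎

### 6.5 Proof of Proposition 4

Consider the affine space given by $a\mathbf 1=1$ and $O\mathbf 1=\mathbf 1$, with $T$ arbitrary. Conditions (S1), (S2) and (S4) say that certain matrices, whose entries are rational in the parameters, have full rank.

For (S3), consider the linear system $XA_x=\sum_{x'}c_{xx'}A_{x'}$ in the unknowns $(X,c)$, with $x,x'\in\Sigma_*$. It always has the scalar solutions. It suffices that this system and its right-hand analogue have no others, which is again a maximal-rank condition. So for each condition we need only one point of the affine space, positive or not, at which it holds.

*(S1).* Let all states emit the same letter, and let $a$ be uniform. Let $T$ be diagonal, with distinct entries in $(0,1)$. Minimality follows from the Vandermonde determinant.

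*(S2) and (S4).* Number the letters $1,\dots,p$, where $p=|\Sigma|<n$. Let state $x\le p$ emit letter $x$, and let $T=\frac12\sum_{x\le p}E_{xx}$. The vectors $X_xb$ are $\mathbf 1$ and the halves of the first $p$ coordinate vectors. They are independent.

The space $\mathcal X$ has the basis $E_{11},\dots,E_{pp},\ I-\sum_{x\le p}E_{xx}$. In this basis the trace form is diagonal and nondegenerate. The operator $\Phi$ is diagonal, with eigenvalues
$$a_1,\ \dots,\ a_p,\ \frac{1-a_1-\cdots-a_p}{n-p}.$$
Choose $a$ so that these are distinct. Since $I$ is the sum of the basis elements, (S4) holds.

*(S3).* Let $2T$ be the cyclic shift on the $n\ge3$ states. Let each state emit a fixed letter, with all letters used. Then the $A_x$, $x\in\Sigma_*$, are independent.

If $X\mathcal A\subset\mathcal A$, then $X\in\mathcal A$, so $X=cI+\Lambda T$ with $\Lambda$ diagonal. From $XT\in\mathcal A$ we get $\Lambda T^2\in\mathcal A$. This matrix is supported on the second cyclic diagonal, where all elements of $\mathcal A$ vanish. So $\Lambda=0$. The case $\mathcal AX\subset\mathcal A$ is the same.

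*Full emission rank.* This is also a maximal-rank condition. Assign a basis of $(\mathbb R^{d\times d})^{|\Sigma|+1}$ to $(|\Sigma|+1)d^2$ output letters, and use one further letter to satisfy (1). This gives a point of the affine space of Section 6.2 at which the condition holds. ∎
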